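# Ontology-Mediated Queries beyond Depth 1: Asymptotically Tight Exponents for Positive Existential and Nonrecursive Datalog Rewritings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an absolute constant factor in the exponent, the worst-case size of positive existential (PE) and nonrecursive datalog (NDL) rewritings of OWL 2 QL ontology-mediated queries of size $n$. For ontologies of depth at most $d\ge2$ and conjunctive queries of treewidth at most $t$, the size of NDL-rewritings is $n^{\Theta(dt)}$. The size of PE-rewritings is $n^{\Theta(dt\log n)}$ if $t\ge2$, but only $n^{\Theta(d\log n/\log d)}$ if $t=1$. For tree-shaped queries with at most $\ell$ leaves, $2\le\ell\le n$, the two sizes are $n^{\Theta(\mu)}$ and $n^{\Theta(\log n+\mu\log\ell/\log\mu)}$, where $\mu=\min(d,\ell)$. These bounds are unconditional. They concern constant-free rewritings over arbitrary data, and hold whenever $dt$ (respectively, $\mu$) is at most a fixed small power of $n$. Assuming the Exponential Time Hypothesis, the order $dt$ of the exponent is also optimal for query answering when $d,t\ge2$.

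## 1 Introduction

### 1.1 Rewriting ontology-mediated queries

In ontology-based data access [17], a conjunctive query (CQ) $q$ is answered over data enriched with the consequences of an ontology $\mathcal T$. The pair $Q=(\mathcal T,q)$ is called an ontology-mediated query (OMQ). If $\mathcal T$ is written in OWL 2 QL, it can be compiled into the query. For instance, let

$$\mathcal T=\{\mathit{Course}(x)\to\exists y\,\mathit{taughtBy}(x,y),\quad \exists x\,\mathit{taughtBy}(x,y)\to\mathit{Lecturer}(y)\}$$

and $q(x)=\exists y\,(\mathit{taughtBy}(x,y)\land\mathit{Lecturer}(y))$. The answers to $Q$ are obtained by evaluating the *rewriting* $\mathit{Course}(x)\lor\exists y\,\mathit{taughtBy}(x,y)$ over the data alone.

Rewritings are usually given as positive existential (PE) formulas or nonrecursive datalog (NDL) programs. Both can be exponentially large, unless the data is assumed to contain two special constants [10]. We make no such assumption.

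### 1.2 Depth, treewidth and leaves

Bienvenu, Kikot, Kontchakov, Podolskii and Zakharyaschev [2] classified OMQs by three parameters: the existential depth $d$ of the ontology, the treewidth $t$ of the CQ and, for tree-shaped CQs, the number $\ell$ of leaves. They obtained polynomial NDL-rewritings when $d$ and $t$ are fixed, and when $\ell$ is fixed. They also proved that PE-rewritings need size $n^{\Omega(\log n)}$ already for $d=\ell=2$.

The degrees of their polynomials grow with the parameters. For example, the first construction has size $n^{O(dt)}$, because each variable in a bag of a tree decomposition can be sent to $n^{O(d)}$ kinds of labelled nulls. One may hope for better. Adjacent variables go to adjacent nulls, whose descriptions almost coincide, and the data has no influence on the tree of nulls below its first level. So the true exponent might be, say, $d+t$. We ask how far the exponents can be lowered.

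The closest earlier work is by the same authors and Ryzhikov [3]. They showed that answering tree-shaped OMQs is W[2]-hard in $d$ and W[1]-hard in $\ell$. These results constrain algorithms under complexity assumptions and treat one parameter at a time. They also built NDL-rewritings of logarithmic depth, whose unfolding gives PE-rewritings of size $n^{O(dt\log n)}$. For subgraph isomorphism, monotone formula size has been related to the shape of the pattern by Kush and Rossman [14]. We know of no earlier lower bound for rewritings that involves the product $dt$, and of no matching bounds for PE-rewritings as the depth grows.

### 1.3 Results

Table 1 gives the worst-case size of the smallest rewritings for OMQs of size at most $n$ with ontologies of depth at most $d$, where $d\ge2$.

| CQs | NDL | PE |
|---|---|---|
| treewidth $\le t$, where $t\ge2$ | $n^{\Theta(dt)}$ | $n^{\Theta(dt\log n)}$ |
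| treewidth $1$ | $n^{\Theta(d)}$ | $n^{\Theta(d\log n/\log d)}$ |
| trees with $\le\ell$ leaves, $d\le\ell\le n$ | $n^{\Theta(d)}$ | $n^{\Theta(\log n+d\log\ell/\log d)}$ |
| trees with $\le\ell$ leaves, $2\le\ell\le d\le\infty$ | $n^{\Theta(\ell)}$ | $n^{\Theta(\log n+\ell)}$ |

**Table 1.** The size of rewritings. All hidden constants are absolute. The parameters may grow with $n$, provided that $dt$ (first two rows) or $\min(d,\ell)$ (last two rows) is at most $n^\epsilon$, for a fixed $\epsilon>0$.

Thus depth and treewidth do multiply: there is no bound of the form $f(d,t)\cdot n^{o(dt)}$, however much time is spent on finding the rewriting. For PE-rewritings, the bound obtained by unfolding is optimal from treewidth 2 upwards. On trees, its exponent can be divided by $\log d$, and by no more. This separates trees from CQs of treewidth 2, which lie in the same region of the classification in [2].

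The improvement for trees comes from a communication protocol. One player describes a homomorphism to the other, choosing the order of variables so that each null she names extends the previous one. This lets her cut the query at $d$ places for roughly the price of a single null.

The new lower bounds all come from one construction. It makes a single query variable represent up to $d-1$ vertices of a constraint graph, so that a narrow CQ simulates a much wider graph. We apply it to grids and to trees of expanders, and then use known lifting theorems.

Section 2 fixes the definitions, and Section 3 relates rewritings to monotone Boolean functions. Section 4 proves the upper bounds. Section 5 gives the construction, and Section 6 analyses the functions it computes. Section 7 derives Table 1, and Section 8 treats query answering.

## 2 OWL 2 QL ontology-mediated queries

A *role* $\varrho(x,y)$ has the form $P(x,y)$ or $P(y,x)$. A *concept* $\tau(x)$ has the form $\top$, $A(x)$ or $\exists y\,\varrho(x,y)$. An *ontology* $\mathcal T$ is a finite set of universally quantified axioms

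$$\tau(x)\to\tau'(x),\qquad \varrho(x,y)\to\varrho'(x,y),\qquad \varrho(x,x).$$

As in [2, Sect. 3], we leave out axioms with $\bot$ and universal roles without loss of generality.

A CQ $q(\boldsymbol x)$ is a conjunction of unary and binary atoms without constants, in which all variables except the *answer variables* $\boldsymbol x$ are existentially quantified. Its Gaifman graph $G_q$ joins distinct variables that share an atom. Treewidth, leaves and being tree-shaped refer to $G_q$. The size of an OMQ or a rewriting is its number of symbols. Logarithms are binary.

A constant-free query $q'$ is a *rewriting* of $(\mathcal T,q)$ if, for every data instance $\mathcal A$ and every tuple $\boldsymbol a$ of its constants, $\mathcal T,\mathcal A\models q(\boldsymbol a)$ iff $q'(\boldsymbol a)$ holds in $\mathcal A$. A *PE-rewriting* is built from atoms and equalities using $\land$, $\lor$ and $\exists$. An *NDL-rewriting* is a nonrecursive datalog query, with no restriction on arities.

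We use the canonical model in the form given in [3]. Let $\Omega$ consist of the empty word $\varepsilon$ and all words $\varrho_1\dots\varrho_j$ over the roles of $\mathcal T$ such that $\mathcal T\not\models\varrho_i(x,x)$ for $i\le j$ and, for $i<j$,

$$\mathcal T\models\exists x\,\varrho_i(x,y)\to\exists z\,\varrho_{i+1}(y,z),\qquad \mathcal T\not\models\varrho_i(x,y)\to\varrho_{i+1}(y,x).\tag{1}$$

The *depth* of $\mathcal T$ is the supremum of the lengths of these words. In [2], finite depth also excludes reflexive roles. Our upper bounds allow such roles and our lower bounds do not use them, so either convention may be adopted.

The canonical model $\mathcal C_{\mathcal T,\mathcal A}$ consists of the constants $a$ of $\mathcal A$ and the *nulls* $aw$, where $w\in\Omega$ begins with a role $\varrho$ such that $\mathcal T,\mathcal A\models\exists y\,\varrho(a,y)$. An atom over constants holds in it iff it is entailed. The other true atoms are:

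- $A(aw\varrho)$, if $\mathcal T\models\exists y\,\varrho(y,x)\to A(x)$;
- $P(aw,aw)$, if $\mathcal T\models P(x,x)$;
- $\varrho'(aw,aw\varrho)$, if $\mathcal T\models\varrho(x,y)\to\varrho'(x,y)$.

We have $\mathcal T,\mathcal A\models q(\boldsymbol a)$ iff $q(\boldsymbol a)$ maps homomorphically to $\mathcal C_{\mathcal T,\mathcal A}$.

## 3 Rewritings and monotone Boolean functions

Throughout Sections 3 and 4, $Q=(\mathcal T,q)$ is an OMQ of size at most $n$.

### 3.1 Functions for upper bounds

Suppose that $\mathcal T$ has finite depth. The following function is a variant of those in [2, Sects. 4.1 and 5.4]. Take $O(n^2)$ propositional variables: $p_\xi$ for the atoms $\xi$ of $q$, $p_{z=z'}$ for pairs of query variables, and $p_{z,\varrho}$ for query variables $z$ and roles $\varrho$.

A *labelling* is a map $s$ from the variables of $q$ to $\Omega$. For an atom $\xi$, define $\theta_\xi(s)$ as follows.

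- If all variables of $\xi$ are labelled with $\varepsilon$, then $\theta_\xi(s)=p_\xi$.
- Suppose that some variable of $\xi$ has a nonempty label, no answer variable of $\xi$ does, and replacing each $z$ in $\xi$ by $a\,s(z)$, for one constant $a$, gives one of the three kinds of true atoms listed above. Then $\theta_\xi(s)$ is the conjunction of the $p_{z,\varrho}$ such that $z$ occurs in $\xi$ and $s(z)$ begins with $\varrho$, together with $p_{z=z'}$ if $\xi=P(z,z')$.
- Otherwise, $\theta_\xi(s)=0$.

The *labelling function* of $Q$ is

$$F_Q=\bigvee_s\ \bigwedge_{\xi\in q}\theta_\xi(s).$$

**Proposition 1.** *A monotone formula (circuit) of size $S$ for $F_Q$ gives a PE-rewriting (NDL-rewriting) of $Q$ of size $S\cdot n^{O(1)}$.*

*Proof.* Replace $p_{z=z'}$ by $z=z'$. Replace $p_{z,\varrho}$ by the disjunction of the concepts $\tau(z)$ that imply $\exists y\,\varrho(z,y)$ under $\mathcal T$. Replace $p_\xi$ by the disjunction of the concepts or roles that imply $\xi$, adding the disjunct $z=z'$ if $\xi=P(z,z')$ with $P$ reflexive.

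Under an assignment $g$ of constants to the variables of $q$, the result is true iff, for some labelling $s$ that is empty on the answer variables, $z\mapsto g(z)s(z)$ is a homomorphism to $\mathcal C_{\mathcal T,\mathcal A}$. Quantifying the non-answer variables therefore gives a rewriting. For a circuit, introduce one datalog predicate per gate, with all variables of $q$ as arguments, and express equalities by repeating a variable in the head of a clause. ∎

For ontologies of large depth we use a second function. The *hypergraph function* of a hypergraph $H$ is

$$f_H=\bigvee_{\mathcal E}\Big(\bigwedge_{e\in\mathcal E}p_e\ \land\bigwedge_{v\notin\bigcup\mathcal E}p_v\Big),$$

where $\mathcal E$ ranges over the sets of pairwise disjoint hyperedges. In a *tree hypergraph*, the vertices are the edges of a tree, and each hyperedge is a subtree containing all tree edges at each of its *interior* (non-leaf) nodes.

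**Proposition 2** ([2, Sects. 3, 4.1 and 5.3]). *If $q$ is tree-shaped with at most $\ell\ge2$ leaves, then there is a tree hypergraph $H$, over a tree with at most $n$ edges and at most $\ell$ leaves, such that a monotone formula (circuit) of size $S$ for $f_H$ gives a PE-rewriting (NDL-rewriting) of $Q$ of size $S\cdot n^{O(1)}$.*

### 3.2 Functions for lower bounds

The *primitive evaluation function* of a Boolean OMQ takes a set of facts about a single constant, given by one bit per predicate, and returns the answer to the OMQ over these facts.

**Proposition 3** ([2, Sect. 4.2]). *A PE-rewriting (NDL-rewriting) of size $S$ gives a monotone formula (circuit) of size $O(S)$ for the primitive evaluation function.*

## 4 Upper bounds via communication protocols

### 4.1 The labelling game

In the Karchmer–Wigderson game for a monotone function $F$, Alice has an input $\alpha$ with $F(\alpha)=1$ and Bob has an input $\beta$ with $F(\beta)=0$. They must agree on a variable that is 1 in $\alpha$ and 0 in $\beta$. A deterministic protocol using $C$ bits gives a monotone formula for $F$ of size $O(2^C)$ [12].

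Consider this game for $F_Q$, with $\mathcal T$ of depth at most $d$. Alice fixes a labelling $s$ such that all $\theta_\xi(s)$ are true under $\alpha$. She will *reveal* some variables of $q$ by communicating their names and labels. A name or a letter of a label costs $O(\log n)$ bits.

A *region* is a connected component of $G_q$ with the revealed variables removed. A region $R$ is *bad* if no labelling $s'$ that agrees with $s$ on the revealed variables makes $\theta_\xi(s')$ true under $\beta$ for all atoms $\xi$ meeting $R$. Bob can tell which regions are bad. Since $F_Q(\beta)=0$, some component of $G_q$ is bad at the start, and Bob names it.

Suppose that $R$ is bad and Alice reveals a set $Z\subseteq R$. Then one of the following holds.

1. Some atom $\xi$ has all its variables revealed, and $\theta_\xi(s)$ is false under $\beta$.
2. Some component of $R\setminus Z$ is bad.

Indeed, if both failed, labellings of the components could be combined to show that $R$ was not bad. In the first case, Bob names a conjunct of $\theta_\xi(s)$ that is false under $\beta$, which ends the game. In the second, he names a bad component, which becomes the current region. Either reply takes $O(\log n)$ bits.

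**Proposition 4** (cf. [2, 3]). *If $\mathcal T$ has depth at most $d\ge1$ and $q$ has treewidth at most $t\ge1$, then $Q$ has an NDL-rewriting of size $n^{O(dt)}$ and a PE-rewriting of size $n^{O(dt\log n)}$.*

*Proof.* We have $|\Omega|=n^{O(d)}$. Dynamic programming over the labellings of the bags of a tree decomposition gives a monotone circuit for $F_Q$ of size $n^{O(1)}|\Omega|^{O(t)}$.

In the game, Alice repeatedly reveals at most $t+1$ variables that split the current region into components of at most half its size. There are $O(\log n)$ rounds, each of $O(dt\log n)$ bits. Now apply Proposition 1. ∎

### 4.2 Tree-shaped CQs and ontologies of bounded depth

No $\theta_\xi(s)$ is the constant 0. Hence Alice's labels of adjacent variables are either equal, or one extends the other by a letter. By induction along paths, we obtain:

$(\ast)$ *In a connected set of variables, a shortest label is a prefix of every label.*

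Assume now that $G_q$ is a forest. Revealing a set $M$ outright may take $d\cdot|M|$ letters. The next lemma cuts the region at least as finely at an additive cost.

**Lemma 5.** *Let $R$ be the current bad region, and let $M\subseteq R$ be known to both players. With $O((d+|M|)\log n)$ bits, they can either end the game or reach a bad region contained in $R\setminus M$.*

*Proof.* While the current region $R$ meets $M$, the players do the following. Let $C\subseteq R$ be the smallest subtree containing $M\cap R$. Alice reveals a variable $z\in C$ whose label is shortest in $C$, and Bob replies.

Suppose he names a component $R'$ of $R\setminus\{z\}$. If $R'$ contained $M\cap R$, then, being connected, it would contain $C$ and hence $z$. So each step removes an element of $M$ from the region, and there are at most $|M|$ steps.

The successive subtrees $C$ are nested. By $(\ast)$, each label revealed in this process is a prefix of the next one. Alice therefore sends only the new letters, followed by an end marker. She sends at most $d$ letters in total. ∎

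**Lemma 6.** *If the current bad region is a path, then the players can end the game with $O((d+\log n)\log n)$ bits.*

*Proof.* Let the region be $z_1,\dots,z_r$, and let $\pi$ be its shortest label. Among the variables $z_i$ labelled with $\pi$, Alice reveals the last one with $i\le\lceil r/2\rceil$ and the first one with $i>\lceil r/2\rceil$, whichever exist. Each remaining component either has at most $r/2$ variables or contains no variable labelled with $\pi$.

So each round that does not end the game halves the region or increases the length of its shortest label. There are thus $O(d+\log n)$ rounds. By $(\ast)$, each $\pi$ is a prefix of the next one, and again at most $d$ letters are sent. ∎

**Theorem 7.** *Let $2\le d\le\ell$. If $\mathcal T$ has depth at most $d$ and $G_q$ is a forest with at most $\ell$ leaves, then $Q$ has a PE-rewriting of size $n^{O(\log n+d\log\ell/\log d)}$.*

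*Proof.* Call a variable *branching* if it has degree at least 3 in $G_q$. There are fewer than $\ell$ such variables. Suppose that the current region $R$ contains $b\ge1$ of them.

Root $R$. As long as more than $b/d$ branching variables remain, select a lowest node whose remaining subtree contains more than $b/d$ of them, and discard that subtree. The set $M$ of selected nodes has fewer than $d$ elements. Every component of $R\setminus M$ contains at most $b/d$ branching variables. The players apply Lemma 5 to $M$, spending $O(d\log n)$ bits.

After at most $\lceil\log\ell/\log d\rceil$ repetitions, either the game has ended or the region has no branching variables. In the latter case it is a path, and Lemma 6 applies. Since $d\le\ell$, the total number of bits is

$$O\big((\log n+d\log\ell/\log d)\log n\big).$$

It remains to use Proposition 1. ∎

### 4.3 Tree-shaped CQs and arbitrary ontologies

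**Proposition 8.** *If $q$ is tree-shaped with at most $\ell\ge2$ leaves, then $Q$ has an NDL-rewriting of size $n^{O(\ell)}$ and a PE-rewriting of size $n^{O(\ell+\log n)}$.*

*Proof.* Take $H$ from Proposition 2. Cutting its tree at the nodes of degree at least 3 gives fewer than $2\ell$ paths, which we call *segments*. Call a hyperedge *branching* if it has an interior node of degree at least 3. Every other hyperedge lies within one segment.

If a branching hyperedge contains an edge of a segment, then its intersection with the segment is a subpath starting at an end that is interior to the hyperedge. Consider a set $\mathcal E$ of pairwise disjoint branching hyperedges. For each segment and each of its ends, record how many edges of the segment belong to the member of $\mathcal E$ that has this end in its interior; record 0 if there is no such member. These numbers determine $\mathcal E$, so there are at most $(n+1)^{4\ell}$ such sets. We have

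$$f_H=\bigvee_{\mathcal E}\Big(\bigwedge_{e\in\mathcal E}p_e\land\bigwedge_I f_{H|I}\Big),$$

where $I$ ranges over the parts of the segments left uncovered by $\mathcal E$, and $H|I$ has vertex set $I$ and the hyperedges contained in $I$.

Each $I$ is a path. The function $f_{H|I}$ expresses reachability from one end of $I$ to the other, in the directed graph with a forward arc labelled $p_v$ for each edge $v$ and a forward arc labelled $p_e$ for each hyperedge $e$. Repeated squaring gives a monotone circuit of size $n^{O(1)}$ and a monotone formula of size $n^{O(\log n)}$ for it. ∎

## 5 OMQs computing join functions

Let $G=(V,E)$ be a connected simple graph with $E\ne\emptyset$ and maximum degree at most 4. Write $E(u)$ for the set of edges at $u$, and $[m]$ for $\{1,\dots,m\}$. The *join function* of $G$ has a variable $p_{u,a}$ for each $u\in V$ and $a\in[m]^{E(u)}$, and is defined by

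$$J_{G,m}=\bigvee_{x\in[m]^E}\ \bigwedge_{u\in V}p_{u,\,x|E(u)}.$$

Fix a partition of $V$ into *clusters*, the largest of which has $k$ vertices. We define a loopless multigraph $\Gamma$, whose nodes we call *hubs* and whose edges we call *links*.

- Every cluster is a hub.
- Every edge of $G$ between two clusters gives a link between them.
- Every edge of $G$ inside a cluster, and every vertex of $G$, gives a link from its cluster to a fresh hub of degree 1.

**Theorem 9.** *In time polynomial in $m+|E|$, one can construct a Boolean OMQ $Q_{G,m}=(\mathcal T,q)$ such that $\mathcal T$ has depth at most $k+1$ and no reflexive roles, $G_q$ is a subdivision of $\Gamma$, and $J_{G,m}$ is a subfunction of the primitive evaluation function of $Q_{G,m}$.*

Two ingredients come from earlier work. Nulls that record sequences of choices, which are then inspected by branches of the CQ, appear in [13, 3]. Representing a value by the place where a path of the CQ returns to a constant is implicit in [2, Sects. 5.3 and 5.4]. Here one path passes through two sequences of choices, and every choice on its way can veto the value it carries.

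*Proof.* **Letters and slots.** For every hub $g$ and $j\in[k+1]$, take an alphabet $\Sigma_{g,j}$, all of these being pairwise disjoint. If $g$ is a cluster whose $j$th vertex is $u$, let

$$\Sigma_{g,j}=\{(u,a)\mid a\in[m]^{E(u)}\}.$$

Every other alphabet, including each $\Sigma_{g,k+1}$, consists of one fresh letter.

Each link has a set of *slots*: $[m]$ for the link of an edge, and $[m]^{E(u)}$ for the link of a vertex $u$. The letter $(u,a)$ *rejects* the slots other than $a(e)$ of the link of each $e\in E(u)$, and the slots other than $a$ of the link of $u$. In all remaining cases, a letter *accepts* a slot.

Then $J_{G,m}(\alpha)=1$ iff one can choose a letter from every alphabet and a slot for every link so that:

- **(C1)** the slot of each link is accepted by all letters chosen at its two hubs;
- **(C2)** if $a$ is the slot of the link of a vertex $u$, then $\alpha(p_{u,a})=1$.

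Indeed, (C1) for the links of edges says that the chosen letters $(u,a)$ are the restrictions of one $x\in[m]^E$. The links of vertices then test the variables $p_{u,x|E(u)}$.

**The query.** For each hub $g$, the CQ $q$ has a variable $y_g$ and an atom $H_g(y_g)$. Orient the links arbitrarily. Consider a link $\lambda$ from $g$ to $g'$, number its slots $0,\dots,r$, and put $L=2r+2k$. We include in $q$ the path

$$R^\lambda_1(z_0,z_1),\ R^\lambda_2(z_1,z_2),\ \dots,\ R^\lambda_L(z_{L-1},z_L),$$

where $z_0=y_g$, $z_L=y_{g'}$ and the other variables are fresh. If $\lambda$ is the link of a vertex $u$, we also include $B_{u,a}(z_{2\sigma+k})$ for each slot $a$, where $\sigma$ is the number of $a$. So $G_q$ is a subdivision of $\Gamma$.

**The ontology.** Take a binary predicate $P_b$ for every letter $b$. The first group of axioms is

$$\begin{aligned}
A(x)&\to\exists y\,P_b(x,y) &&\text{for } b\in\Sigma_{g,1},\\
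\exists y\,P_b(y,x)&\to\exists y\,P_{b'}(x,y) &&\text{for } b\in\Sigma_{g,j},\ b'\in\Sigma_{g,j+1},\ j\le k,\\
\exists y\,P_b(y,x)&\to H_g(x) &&\text{for } b\in\Sigma_{g,k},\\
\exists y\,P_b(y,x)&\to B_{u,a}(x) &&\text{for all } b,u,a.
\end{aligned}$$

We say that $R$ *ascends along* $b$ to denote the axiom $P_b(x,y)\to R(x,y)$, and that $R$ *descends along* $b$ to denote $P_b(x,y)\to R(y,x)$. For every link $\lambda$ from $g$ to $g'$, we add the following axioms.

- **(a)** If $b\in\Sigma_{g,j}$, $j\le k$, accepts slot number $\sigma$ of $\lambda$, then $R^\lambda_{2\sigma+k-j+1}$ descends along $b$.
- **(b)** If $b\in\Sigma_{g',j}$, $j\le k$, accepts slot number $\sigma$ of $\lambda$, then $R^\lambda_{2\sigma+k+j}$ ascends along $b$.
- **(c)** If $b\in\Sigma_{g,k+1}\cup\Sigma_{g',k+1}$, then $R^\lambda_i$ ascends along $b$ for odd $i$, and descends along $b$ for even $i$.

Every alphabet and every set of slots has at most $m^4$ elements, and $k\le|V|\le|E|+1$. So the construction is polynomial.

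To bound the depth, inspect (1). The only roles that can be followed by another role are the $P_b$ with $b\in\Sigma_{g,j}$ and $j\le k$. The next role is either a $P_{b'}$ with $b'\in\Sigma_{g,j+1}$, or an $R^\lambda_i$ or its inverse. Hence all words have length at most $k+1$.

**Correctness.** Given an input $\alpha$, let

$$\mathcal A_\alpha=\{A(c)\}\cup\{B_{u,a}(c)\mid\alpha(p_{u,a})=1\}.$$

Restrict the canonical model to $c$ and the nulls $cP_{b_1}\dots P_{b_j}$ with $b_i\in\Sigma_{g,i}$. We say that such a null is at *level $j$ of the tree of $g$*. This substructure $\mathcal I$ is itself a model of $\mathcal T$ and $\mathcal A_\alpha$. Therefore $\mathcal T,\mathcal A_\alpha\models q$ iff $q$ maps homomorphically to $\mathcal I$.

Suppose $h$ is such a homomorphism. The atom $H_g(y_g)$ puts $h(y_g)$ at level $k$ of the tree of $g$, and so chooses one letter from each of $\Sigma_{g,1},\dots,\Sigma_{g,k}$.

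Consider the walk $h(z_0),\dots,h(z_L)$ for a link from $g$ to $g'$. It may begin with some trips from $h(y_g)$ to its unique child and back, using (c). As it must end in the tree of $g'\ne g$, it eventually descends from level $k$. By (a), this happens at step $2\sigma+1$ for some slot number $\sigma$.

From then on, only moves of type (a) are available until the walk reaches $c$ at step $2\sigma+k$. Next, only moves of type (b) are available until it reaches level $k$ of the tree of $g'$. After that it can only alternate between this null and its child, so this null is $h(y_{g'})$.

The steps are consecutive, so the indices in (a) and (b) show that all $2k$ letters passed accept the same slot $\sigma$. This is (C1). For the link of a vertex, $h(z_{2\sigma+k})=c$ gives (C2).

Conversely, suppose that letters and slots satisfy (C1) and (C2). Send $y_g$ to the null at level $k$ spelt by the letters chosen at $g$. For a link with chosen slot number $\sigma$, let the walk make $\sigma$ trips to the child of its starting point, descend to $c$, ascend to its endpoint, and make $r-\sigma$ trips to the child of that endpoint. The binary atoms hold by (C1). The $B$-atoms hold at all nulls, and the only one of this link sent to $c$ holds by (C2).

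Thus $\mathcal T,\mathcal A_\alpha\models q$ iff $J_{G,m}(\alpha)=1$. ∎

## 6 Join functions and circuit complexity

### 6.1 Lifting

A *search problem* is a relation $S\subseteq\{0,1\}^N\times O$ in which every input has a solution. Let $\mathsf D(S)$ be the least depth of a decision tree that finds one.

A *dag* for a search problem is a rooted directed acyclic graph of out-degree at most 2 whose nodes carry sets of inputs. The root carries all inputs, the set at an inner node is covered by the sets at its children, and the inputs at a leaf have a common solution. Let $\mathsf W(S)$ be the least $w$ such that $S$ has a dag whose sets are defined by conjunctions of at most $w$ literals.

In the *lifted problem* $S^{(m)}$, Alice has $x\in[m]^N$ and Bob has $y\colon[N]\times[m]\to\{0,1\}$. They must solve $S$ on the input $(y(i,x_i))_{i\le N}$. A *rectangle dag* for $S^{(m)}$ is a dag all of whose sets have the form $X\times Y$.

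**Theorem 10** (lifting). *There are constants $\Delta,\gamma_0>0$ such that, for all sufficiently large $N$, all $m\ge N^\Delta$ and every search problem $S$ on $N$ bits:*

*(i) every deterministic protocol for $S^{(m)}$ uses at least $\gamma_0\mathsf D(S)\log N$ bits* [18, 9]*;*

*(ii) every rectangle dag for $S^{(m)}$ has at least $N^{\gamma_0\mathsf W(S)}$ nodes* [7]*.*

Both parts are also proved in [15]. They are usually stated with $m$ equal to a fixed power of $N$; larger $m$ follow by restricting the inputs.

Let $G$ be as in Section 5, and let $\chi\colon V\to\{0,1\}$ take the value 1 at exactly one vertex. An assignment $z\in\{0,1\}^E$ *violates* $u$ if $\bigoplus_{e\in E(u)}z(e)\ne\chi(u)$. Summing over $V$ shows that some vertex is always violated. The *Tseitin search problem* asks for such a vertex. We write $\mathsf D(G)$ and $\mathsf W(G)$ for its two measures.

Call $z$ *$u$-critical* if it violates only $u$. The zero assignment is critical, and flipping the bit of an edge $uv$ turns a $u$-critical assignment into a $v$-critical one. So every vertex has a critical assignment. In particular, $\mathsf D(G),\mathsf W(G)\ge1$.

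**Proposition 11.** *There are constants $\gamma>0$ and $0<\delta\le1$ such that the following holds for all sufficiently large $n$. For any $G$ and clusters as in Section 5 with $|E|\le n^\delta$, there is an $m$ such that $Q_{G,m}$ has size at most $n$, its NDL-rewritings have size at least $n^{\gamma\mathsf W(G)}$, and its PE-rewritings have size at least $n^{\gamma\mathsf D(G)}$.*

*Proof.* Put $N=\lfloor n^\delta\rfloor$ and $m=\lceil N^\Delta\rceil$. By Theorem 9, $Q_{G,m}$ has size at most $n$ if $\delta$ is small enough. Pad the Tseitin search problem to $N$ bits with unused variables; this decreases neither measure.

We use the standard reduction of [18, 8]. Given $x$ and $y$, define inputs of $J_{G,m}$ by

$$\alpha_x(p_{u,a})=1\iff a=x|E(u),\qquad \beta_y(p_{u,a})=1\iff\bigoplus_{e\in E(u)}y(e,a(e))=\chi(u).$$

Then $J_{G,m}(\alpha_x)=1$. Also $J_{G,m}(\beta_y)=0$, since every assignment violates a vertex. If $p_{u,a}$ is 1 in $\alpha_x$ and 0 in $\beta_y$, then $u$ solves the lifted problem on $(x,y)$.

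A monotone circuit for $J_{G,m}$ therefore becomes a rectangle dag when each gate $f$ is given the set $\{x\mid f(\alpha_x)=1\}\times\{y\mid f(\beta_y)=0\}$. A monotone formula of size $S$ can be rebalanced to a monotone formula of depth $O(\log S)$ [19], and so gives a protocol with $O(\log S)$ bits [12]. Now apply Theorem 10, Theorem 9 and Proposition 3, absorbing constant factors into $\gamma$. ∎

### 6.2 Grids and trees of expanders

To bound $\mathsf W$, we use the argument of Ben-Sasson and Wigderson [1]. Let $\partial U$ be the set of edges with exactly one end in $U$.

**Lemma 12.** *There is a set $U\subseteq V$ with $|V|/3<|U|\le2|V|/3$ and $|\partial U|\le\mathsf W(G)$.*

*Proof.* Take a dag witnessing $\mathsf W(G)$. With each node, associate the set $U$ of those $u$ for which some $u$-critical assignment satisfies its conjunction. Flipping an edge that the conjunction does not mention preserves its truth. Hence it mentions all edges of $\partial U$.

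The root has $U=V$, the leaves have $|U|\le1$, and the set of an inner node is covered by those of its children. Starting at the root, move to a child with the larger set until the size first becomes at most $2|V|/3$. ∎

To bound $\mathsf D$, we use an adversary of the cops-and-robber kind; cf. [6]. She keeps a $u$-critical assignment consistent with her earlier answers, and we call $u$ her *position*. When a new edge is queried, she may first walk along edges not queried before, flipping their bits. She then answers according to her current assignment. While there is an unqueried edge at her position, the decision tree cannot stop, because two assignments with different unique solutions remain possible.

**Lemma 13.** *Let $K\ge2$. The $K\times K$ grid has $\mathsf W\ge K/3$. The grid with $K$ rows and $K2^h$ columns has $\mathsf D\ge hK/2$.*

*Proof.* For the first claim, take $U$ from Lemma 12. If both $U$ and its complement contain a full row, then every column contains an edge of $\partial U$. Otherwise, one of the two sets contains no full row. It meets at least $K/3$ rows, and each of these contains an edge of $\partial U$.

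For the second claim, the adversary maintains a block of at least $K$ consecutive columns containing fewer than $K$ queried edges. She stays in a column of the block that has no queried vertical edge. Initially, the block is the whole grid.

If a query would bring the number of queried edges in the block to $K$, she replaces the block by a half containing at most $K/2$ of them. Whether or not this happens, the resulting block has a column free of queried edges, including the new one. Before the query, the old block had a row free of queried edges. She walks along her column to that row, and along the row to the free column.

The block can be halved $h$ times, and each halving takes at least $K/2$ further queries. ∎

There is a constant $0<\kappa\le1$ such that, for every even $k\ge4$, some cubic graph $X$ on $k$ vertices satisfies $|\partial U|\ge\kappa|U|$ whenever $|U|\le k/2$ [4]. Call one vertex of $X$ its *port*, and put $X_1=X$. To obtain $X_{h+1}$, take a *top* copy of $X$ and join each of its $k-1$ non-port vertices to the port of its own copy of $X_h$. The port of $X_{h+1}$ is that of the top copy.

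The graph $X_h$ has maximum degree at most 4. It consists of at most $k^{h-1}$ copies of $X$, and has at most $2k^h$ edges.

**Lemma 14.** *$\mathsf W(X_1)\ge\kappa k/3$ and $\mathsf D(X_h)\ge h\lfloor\kappa k/8\rfloor$.*

*Proof.* The first claim follows from Lemma 12. For the second, put $r=\lfloor\kappa k/8\rfloor$. If at most $r$ edges are deleted from $X$, the components with at most $k/2$ vertices contain at most $2r/\kappa\le k/4$ vertices in total. So there is one *large* component, with at least $3k/4$ vertices. As edges are deleted one by one, these large components are nested.

The adversary plays $h$ phases of $r$ queries each. She starts a phase at the port of a copy of $X_j$ in which nothing has been queried, beginning with $j=h$. During the phase, she stays in the large component of its top copy of $X$, moving to the new large component before each answer.

Suppose the phase ends and $j>1$. At least $3k/4-1$ copies of $X_{j-1}$ are attached to her component. For at most $r\le k/8$ of them has an inner edge or the attaching edge been queried. So she can walk to the port of an untouched copy and start the next phase. ∎

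## 7 The size of OMQ rewritings

Put $\epsilon=\delta/4$, with $\delta$ from Proposition 11. The *worst-case size* of rewritings for a class of OMQs is the maximum, over its members of size at most $n$, of the size of a smallest rewriting. In this section, $n$ exceeds an absolute constant, and all hidden constants are absolute.

### 7.1 Rewritings for tree-shaped OMQs

**Theorem 15.** *Let $2\le d\le\infty$, $2\le\ell\le n$ and $\mu=\min(d,\ell)\le n^\epsilon$. For OMQs with ontologies of depth at most $d$ and tree-shaped CQs with at most $\ell$ leaves, the worst-case size of NDL-rewritings is $n^{\Theta(\mu)}$, and that of PE-rewritings is*

$$n^{\Theta(\log n+\mu\log\ell/\log\mu)}.$$

*Proof.* The upper bounds follow from Proposition 4 and Theorem 7 if $d\le\ell$, and from Proposition 8 otherwise.

Two lower bounds hold for all $d,\ell\ge2$. First, PE-rewritings need size $n^{\Omega(\log n)}$ for linear CQs and ontologies of depth 2 [2, Sect. 7.3]. Second, any rewriting of a linear CQ with $\Omega(n)$ distinct predicates and the empty ontology must mention all of them. These two bounds suffice if $\mu<64/\kappa$.

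Otherwise, choose an even $k$ with $\mu/4\le k\le\mu/3$. Then $k+1\le d$ and $\lfloor\kappa k/8\rfloor\ge\kappa k/16$. Take $G=X_h$, with the copies of $X$ as clusters. The multigraph $\Gamma$ is a tree. It has $5k/2$ leaves per cluster, and so at most $3k^h$ leaves. Thus, whenever

$$3k^h\le\min(\ell,n^\delta),\tag{2}$$

Proposition 11 applies and gives an OMQ in our class.

Condition (2) holds for $h=1$, and Lemma 14 then gives the bound $n^{\Omega(\mu)}$ for NDL-rewritings. For PE-rewritings, take the largest $h$ satisfying (2). Since

$$\mu^{2h}\ge3k^{h+1}>\min(\ell,n^\delta)\ge\ell^\delta,$$

we have $h=\Omega(\log\ell/\log\mu)$. Lemma 14 gives the bound $n^{\Omega(\mu\log\ell/\log\mu)}$. Together with $n^{\Omega(\log n)}$, this proves the theorem. ∎

### 7.2 Rewritings for OMQs of bounded treewidth

**Theorem 16.** *Let $d\ge2$, $t\ge1$ and $dt\le n^\epsilon$. For OMQs with ontologies of depth at most $d$ and CQs of treewidth at most $t$, the worst-case size of NDL-rewritings is $n^{\Theta(dt)}$. That of PE-rewritings is $n^{\Theta(dt\log n)}$ if $t\ge2$, and $n^{\Theta(d\log n/\log d)}$ if $t=1$.*

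*Proof.* The upper bounds are Proposition 4 and, for PE-rewritings with $t=1$, Theorem 7 with $\ell=n$. The lower bounds for $t=1$ are the case $\ell=n$ of Theorem 15.

Let $t\ge2$ and $K=(d-1)t$, so that $K\ge dt/2\ge2$. Let $G$ be a grid with $K$ rows. Divide each column into $t$ clusters of $d-1$ consecutive vertices. Then $\Gamma$ is a grid with $t$ rows, with some parallel edges and pendant nodes added. A grid with $t$ rows has treewidth at most $t$. Since $t\ge2$, adding pendant nodes and replacing edges by parallel paths preserves this bound. So $Q_{G,m}$ has depth at most $d$ and treewidth at most $t$.

Take $K$ columns for NDL-rewritings. For PE-rewritings, take $K2^h$ columns, where $h=\lfloor(\delta/2)\log n\rfloor-1$. In both cases $|E|\le2K^22^h\le n^\delta$. Proposition 11 and Lemma 13 give the bounds $n^{\Omega(K)}$ and $n^{\Omega(K\log n)}$. ∎

The proofs show where trees and treewidth 2 part. Two hubs can be joined by $d-1$ parallel paths within treewidth 2, and each path carries its own value. In a tree, revealing one variable with a shortest label already separates them.

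## 8 Combined complexity of OMQ answering

Now let $n$ be the total size of an OMQ and a data instance. For depth at most $d$ and treewidth at most $t$, the OMQ can be answered in time $n^{O(dt)}$: construct the canonical model, of size $n^{O(d)}$, and evaluate the CQ over it. Theorem 9 gives a matching conditional bound.

**Theorem 17.** *Assume the Exponential Time Hypothesis. There is an $\eta>0$ such that, for all fixed $d,t\ge2$ with $dt$ sufficiently large, OMQs with ontologies of depth at most $d$ and CQs of treewidth at most $t$ cannot be answered in time $O(n^{\eta dt})$, even over data with one constant.*

*Proof.* The hypothesis implies that, for some $\eta_0>0$, 3-colourability of $N$-vertex graphs cannot be decided in time $O(2^{\eta_0N})$ [11]. We compose Theorem 9 with two standard reductions, to clique and to grid tiling; cf. [5, 16].

Put $K=(d-1)t$, and divide the $N$ vertices evenly into $K$ groups. Let $G'$ be the graph whose vertices are the proper 3-colourings of the groups, with compatible colourings of different groups adjacent. It has $m\le K3^{\lceil N/K\rceil}$ vertices, which we identify with $[m]$. It has a $K$-clique iff the given graph is 3-colourable.

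Let $G$ be the $K\times K$ grid. For a vertex $(i,j)$, set $p_{(i,j),a}=1$ iff the following hold:

- $a$ gives one value $v$ to the horizontal edges at $(i,j)$, and one value $v'$ to the vertical ones;
- $v=v'$ if $i=j$, and $vv'$ is an edge of $G'$ if $i\ne j$.

On this input, $J_{G,m}=1$ iff $G'$ has a $K$-clique. With the clusters from Theorem 16, Theorem 9 gives an equivalent instance of OMQ answering in time $O(m^C)$, where $C$ is absolute. An algorithm running in time $O(n^{\eta dt})$ would thus decide 3-colourability in time

$$N^{O(1)}\big(3^{CN/K}+3^{2C\eta N}\big).$$

This is impossible for large $K$ and small $\eta$. ∎

## 9 Conclusions and open problems

Within the stated ranges, the exponents $dt$ and $\min(d,\ell)$ for NDL-rewritings can be improved by constant factors only. The same is true of the exponent $dt\log n$ for PE-rewritings when $t\ge2$, whereas on trees the possible saving is a factor of order $\log d$. All of the new lower bounds hold for Boolean CQs and are witnessed by data with a single constant.

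Our lower bounds do not cover ontologies of depth 1. Nor do they apply to first-order rewritings with negation, whose size is tied to open problems in non-monotone circuit complexity [2]. We leave three questions.

1. What are the leading constants in the exponents of Table 1?
2. What are the tight bounds when the sizes of the ontology and of the CQ are measured separately? Both are large in our construction.
3. Can the order of cuts in Lemma 5 reduce the size of the rewritings produced by existing systems?
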